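# Lower Bounds for Conformal Classification with Label-Dependent Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. showed that split conformal prediction stays valid, after reweighting, when calibration points are chosen by independent coin flips whose bias depends on label frequency. We ask how much can be gained by changing the split or the calibration step. We allow any split based on the labels and any calibration method based on the labels and model outputs. We require marginal validity at level $\alpha$ for all learners and all exchangeable data.

The value of a split is limited by $V$, the total variance of the calibration class counts given the training class counts. On a benchmark with $K\le n$ equally likely classes, where one label suffices for coverage, every valid method outputs on average $\Omega(\alpha K/\sqrt{1+V})$ unnecessary labels. When $K$, $V$ and $n/(K\log n)$ diverge, the sharp bound is $K\sqrt{\alpha(1-\alpha)/(2\pi V)}$. A uniformly random calibration set of size $V$ attains it, as does the selective method of Xie et al. with randomized ties.

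Stratified splitting is much worse. Suppose a fraction $\tau$ of each class, rounded up, is used for training, and $n/K\to\infty$. Then every valid label-symmetric method has *class-conditional* coverage at least $\tau-\alpha-o(1)$, for any fixed score and equally likely classes. Even if validity is required only for i.i.d. data, this split with $\tau>1/2$ loses a factor of exact order $\sqrt K$ on a perturbed benchmark, as $K$ and $n/(K\log n)$ diverge.

**Keywords:** Classification; Conformal Prediction; Lower Bounds; Sample Splitting; Stratification.

## 1 Introduction

### 1.1 Background and Motivation

Split conformal prediction [1] fits a model on part of the data and calibrates it on the rest. With many classes, a uniformly random split can leave some classes with no training examples. Xie, Zhou, Liang, Favaro and Sesia [2] address this by *selective sample splitting*: a point whose label occurs $k$ times is held out with probability $\pi(k)$, independently of the others. Suitable weights then restore finite-sample validity [2, Theorem 6].

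This invites two improvements. One could look for a better calibration method than their weights. One could also remove the coin flips and hold out a prescribed number of points from each class. The latter gives the familiar stratified split, which protects every class and seems to make the calibration set more representative.

We show that the first change can gain little and that the second can be very costly. The reason is a leak of information. Conformal validity rests on the test point being hidden among the held-out points, even when the pooled data are known. After a stratified split, the training counts nearly determine the counts of the $n$ labeled points. Subtracting these from the pooled counts exposes the test label.

### 1.2 Preview of Contributions and Paper Outline

Section 2 defines the procedures under study and a benchmark with $K$ equally likely classes. We measure performance by $L$, the expected number of unnecessary labels in the prediction set.

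Section 3 proves that, on this benchmark, a split is worth at most $V$ calibration points, whatever the size of its calibration set. Theorem 1 is a finite-sample bound that allows unseen labels. Theorem 2 gives the sharp constant. Proposition 2 shows that, when singletons are kept for training, the weights of [2] are within a factor of two of any calibration method with the same guarantee.

Section 4 shows that stratification forces a marginal guarantee to become a class-conditional one. The table summarizes these results for splits that hold out a fraction $\rho=1-\tau$ of the data. Here $N_y$ is the size of class $y$, both $K$ and $n/(K\log n)$ diverge, and $c_\alpha=\sqrt{\alpha(1-\alpha)/(2\pi)}$.

| Training set | $V$ | Smallest $L$ of a valid method |
|---|---|---|
| $\lceil\tau N_y\rceil$ points per class | $O(K)$ | at least $\alpha(\tau-\alpha-o(1))K$ |
| Selective rule of [2] | $\sim\rho n$ | $\sim c_\alpha K/\sqrt{\rho n}$ |
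| Best possible label-based rule | $\sim n$ | $\sim c_\alpha K/\sqrt n$ |

Section 5 shows that a gap of order $\sqrt K$ between the rounded-up split and a uniform split remains, for $\tau>1/2$, when validity is required only for i.i.d. data. All proofs are in Appendix A1.

### 1.3 Related Work

The closest work is [2], which builds on weighted conformal prediction [3]. It proves validity of selective splitting but gives no lower bound for it. Universality and optimality results for conformal prediction [1, 4] compare methods that may use the whole sample freely, so they do not distinguish between splitting rules. We borrow their device of conditioning on the pooled data. Das et al. [5] optimize the ratio of training to calibration size. Chopra [6] studies scores that reuse the calibration label counts.

Stratified *sampling* has been handled by calibrating within strata [7] and by group or label weights [8, 9]. In [8], the coverage loss is far below the total variation bound of [10], which has order $\sqrt{K/n}$. The score there is pretrained. In our setting the score and the calibration set depend on the same random class counts, and the order $\sqrt{K/n}$ is attained.

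Two ideas from other areas inform the proofs. The quantity $V$ is analogous to the information left over after selection [11, 12]. Our bound on the leak uses an inner-product statistic, as in tracing attacks on privacy [13]. We are not aware of earlier lower bounds for label-dependent conformal splitting.

## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $(X_i,Y_i)_{i\in[n+1]}$ have labels in $[K]$ and features in a standard Borel space. Write $J=Y_{n+1}$ for the test label. Let $N\in\mathbb Z^K$ be the vector of label counts in $Y_{1:n}$, and let $\mathcal Y_n=\{y:N_y\ge1\}$. A prediction set is built in three steps, each of which may use independent randomness.

1. A *splitting rule* chooses training indices $D\subseteq[n]$ from $Y_{1:n}$. We write $T$ for the vector of label counts in $D$.
2. A *learner* maps the training data to a score function $f$ with values in $\mathbb R^K$. Large $f(x)_y$ is evidence against label $y$.
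3. A *calibrator* maps $Y_{1:n}$, $D$ and $f(X_1),\dots,f(X_{n+1})$ to a set $C\subseteq[K]$.

A *procedure* is a splitting rule together with a calibrator. It is *valid at level $\alpha$* if
$$\mathbb P[J\in\mathcal Y_n\setminus C]\le\alpha \tag{1}$$
for every learner and every exchangeable distribution. It is *i.i.d.-valid* if (1) holds for every learner and every i.i.d. distribution.

Condition (1) is the guarantee of [2, Theorem 6]; unseen labels are handled there by a separate test. It is weaker than ordinary marginal coverage, so our lower bounds also apply to closed-set classification. The calibrator need not use weights, ranks or a common threshold.

### 2.2 Splitting Rules and Weighted Calibration

Fix $\tau\in(0,1)$ and $\rho=1-\tau$. We use the following examples.

- The *uniform* rule holds out a uniformly random set of $m$ points.
- The *selective* rule is that of [2], with $\pi(1)=0$ and $\pi(k)=\rho$ for $k\ge2$.
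- A *stratified* rule is any rule for which $|T_y-\tau N_y|<1$ always holds. The *rounded-up* rule has $T_y=\lceil\tau N_y\rceil$.
- The *capped* rule trains on $\min\{N_y,\lfloor\tau n/K\rfloor\}$ uniformly chosen points of class $y$.

A rule is *count-based* if it draws $T$ from a kernel $Q(\cdot\mid N)$ and then samples uniformly and independently within classes. For such a rule, define the *weighted calibrator* as follows. Given a candidate $y\in\mathcal Y_n$, assign the test point label $y$ and put $g=N+e_y$, where $e_y$ is the $y$-th unit vector. Give class $z$ the weight
$$\omega_z\propto g_z\,Q(T\mid g-e_z),\qquad \textstyle\sum_z\omega_z=1. \tag{2}$$
Share this weight equally among the held-out points of class $z$, counting the test point as held out. The p-value is the weight of held-out scores above the test score, plus $U$ times the weight of those equal to it, where $U\sim\mathrm{Uniform}(0,1)$. Include $y$ if the p-value exceeds $\alpha$.

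For the rules of [2], this is their prediction set with randomized ties. The next statement is a routine extension of their validity result.

**Proposition 1.** *For every count-based rule, the weighted calibrator is valid. If the rule never holds out a singleton, then, for all learners and exchangeable distributions,*
$$\mathbb P[J\in\mathcal Y_n\setminus C]\le\alpha\,\mathbb P[J\in\mathcal Y_n]. \tag{3}$$

### 2.3 A Benchmark Problem

Fix $1\le b\le K/2$ and put $\beta=b/K$. Let $B\subset[K]$ be a set of $b$ *hard* classes. Under $P_B$, the label $Y$ is uniform on $[K]$. If $Y\notin B$, then $X=Y$. If $Y\in B$, then $X$ is uniform on $[K]\setminus B$. Thus
$$P_B[Y=x\mid X=x]=1-\beta,\qquad P_B[Y=y\mid X=x]=1/K\quad(y\in B). \tag{4}$$
The learner returns the fixed score $f_B(x)_y$, equal to $0$ for $y=x$, to $1$ for $y\in B$, and to $2$ otherwise. This ranks the labels by their true conditional probabilities.

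Let $s=\mathbb P[J\in\mathcal Y_n]=1-(1-1/K)^n$. On i.i.d. data from $P_B$, the one-label set $\{X_{n+1}\}$ satisfies (1) whenever $\alpha\ge\beta s$. At such levels the hard labels are unnecessary. We define
$$L=\binom Kb^{-1}\sum_{|B|=b}\mathbb E_{P_B}|C\cap B|.$$
A lower bound on $L$ is therefore a lower bound on the expected set size under some $P_B$, with an ideal model.

## 3 The Effective Size of a Calibration Set

### 3.1 A Finite-Sample Lower Bound

With labels i.i.d. uniform on $[K]$, define
$$V=\mathbb E\big\|N-\mathbb E[N\mid T]\big\|^2=\sum_{y=1}^K\mathbb E\,\mathrm{Var}(N_y-T_y\mid T). \tag{5}$$
This measures how unpredictable the calibration labels are from the training labels. Every rule has $V\le n$. The uniform rule has $V=m(1-1/K)$. Every stratified rule has $V\le K/\tau^2$, however many points it holds out.

**Theorem 1.** *Let $n\ge1$, $1\le b\le K/2$ and $\alpha\le\beta s$. Every procedure valid at level $\alpha$ satisfies*
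$$L\ge\frac{bs}{8\big(1+\sqrt{2V/s}\big)}.$$

At $\alpha=\beta s$ the numerator equals $\alpha K$, and $s\ge1-e^{-1}$ whenever $n\ge K$. The theorem thus covers the open-set regime $K\asymp n$, in which singletons and unseen labels are common.

### 3.2 The Sharp Constant

For asymptotic statements we use the regime
$$\alpha\in(0,1/2]\text{ fixed},\qquad b=\alpha K\in\mathbb N,\qquad K\to\infty,\qquad \frac{n}{K\log n}\to\infty. \tag{6}$$
Recall that $c_\alpha=\sqrt{\alpha(1-\alpha)/(2\pi)}$.

**Theorem 2.** *Assume (6).*

*(a) If $V\le v$ and $v\to\infty$, every valid procedure satisfies $L\ge(1-o(1))\,c_\alpha K/\sqrt v$.*

*(b) The weighted calibrator attains $L\sim c_\alpha K/\sqrt V$ after the uniform rule with $m\to\infty$, after the selective rule, and after the capped rule. For these rules $V\sim m$, $V\sim\rho n$ and $V\sim n$, respectively.*

On the benchmark, the method of [2] is therefore asymptotically optimal among all procedures with no larger $V$. At the same training fraction, another split can multiply its loss by $\sqrt\rho$, and no split can do better.

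The theorem also shows that calibration points can be worthless. Suppose we hold out $m$ uniformly chosen points and then apply a stratified rule to the rest. Estimating $N_y$ by $T_y/\tau+m/K$ gives $V\le(\sqrt m+\sqrt K/\tau)^2$. If $K\ll m\ll n$, it is asymptotically optimal to calibrate on the $m$ random points and discard the roughly $\rho n$ stratified ones.

### 3.3 Near-Optimality of the Weights

The next result compares calibrators after a given split, in finite samples.

**Proposition 2.** *Let $\alpha=\beta$ and fix a count-based rule. Let $L^{\mathrm w}$ be the loss of the weighted calibrator and $L$ that of another calibrator.*

*(a) If the other calibrator is valid, then $L^{\mathrm w}\le2L+2\alpha K(1-s)$.*

*(b) If the rule never holds out a singleton and the other calibrator also guarantees (3), then $L^{\mathrm w}\le2L$.*

## 4 Stratification Forces Class-Conditional Coverage

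Stratified rules do even worse than their value of $V$ suggests, because they often reveal the test label exactly. Let $G=N+e_J$ be the pooled counts. Under i.i.d. uniform labels, define
$$w_y=\mathbb P[J=y,\ J\in\mathcal Y_n\mid G,T],\qquad \gamma=\mathbb E\max_y w_y. \tag{7}$$
Thus $\gamma$ is the best probability that the test label is a seen one and is guessed correctly from $(G,T)$. Call a procedure *label-symmetric* if permuting the class names in the data and in the score permutes $C$ accordingly, in distribution.

**Theorem 3.** *Consider a procedure valid at level $\alpha$.*

*(a) For every $1\le b\le K/2$, we have $L\ge b(\gamma-\alpha)$. If the procedure is label-symmetric, then for every i.i.d. distribution with uniform labels, every fixed score and every class $y$,*
$$\mathbb P[J\in C\mid J=y]\ge\gamma-\alpha.$$

*(b) If $T_y=t(N_y)$ for a function $t$, then $\gamma\ge\mathbb P[N_1\ge1,\ t(N_1+1)\ne t(N_1)]$.*

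*(c) Let $n/K\to\infty$. The rounded-up rule has $\gamma\ge\tau-o(1)$. Every stratified rule with $\mathbb E|D|\le\tau n+o(K)$, randomized or not, has $\gamma\ge\tau-1/2-o(1)$.*

For example, take $\tau=0.9$, $\alpha=0.1$ and $\beta=0.05$. The one-label set already has 95% coverage, yet every valid calibrator after the rounded-up split has $L\ge(0.04-o(1))K$. After a uniform split, the weighted calibrator has $L\le Ke^{-2m(\alpha-\beta)^2}$, by (A3) and Hoeffding's inequality. With $m\sim0.1n$, this tends to zero.

## 5 Validity for Independent Data Only

The preceding proofs use validity under exchangeable distributions with fixed pooled counts, as does the optimality theorem for Good–Turing p-values in [2]. We now show that the problem persists for independent data.

The *ordinary calibrator* at level $\alpha'$ breaks ties by attaching an independent uniform variable to each point. It then thresholds at the $\lceil(1-\alpha')(m+1)\rceil$-th smallest of the $m=n-|D|$ calibration scores. After stratification, it undercovers even for the classifier that ranks labels by training frequency.

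**Proposition 3.** *Assume (6), i.i.d. uniform labels, the rounded-up rule and $f(x)_y=-T_y$. The ordinary calibrator at level $\alpha$ has miscoverage*
$$\alpha+\big(\varphi(z_\alpha)+o(1)\big)\sqrt{K/n},$$
*where $\varphi$ is the standard normal density and $z_\alpha$ is its $\alpha$-quantile.*

To show that no calibrator repairs this for free, we perturb the benchmark. For $\varepsilon\le1/2$ and $\sigma,\zeta\in\{\pm1\}^b$, set
$$p_{2i-1}=\frac{1+\varepsilon\sigma_i}K,\qquad p_{2i}=\frac{1-\varepsilon\sigma_i}K\qquad(i\in[b]),$$
and $p_y=1/K$ for $y>2b$. Let $B$ contain $2i-1$ if $\zeta_i=1$, and $2i$ otherwise. Labels are i.i.d. from $p$, while features and scores are as in Section 2.3. Let $L_\varepsilon$ be the average of $\mathbb E|C\cap B|$ over all $(\sigma,\zeta)$.

**Theorem 4.** *Assume (6). There are constants $c_0\in(0,1]$ and $c,c'>0$, depending only on $\alpha$ and $\tau$, such that the following hold for large $n$.*

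*(a) Suppose $\|N-\hat N(T)\|^2\le v$ always holds, for some function $\hat N$ and some $v\in[1,n]$. Let $\varepsilon=c_0\min\{\sqrt{K/n},(v\log n)^{-1/2}\}$. Every i.i.d.-valid procedure has $L_\varepsilon\ge cK\varepsilon$.*

*(b) Suppose the rule is rounded-up with $\tau>1/2$, and let $\varepsilon=c_0\sqrt{K/n}$. Every i.i.d.-valid procedure has $L_\varepsilon\ge cK\sqrt{K/n}$.*

*(c) Let $\varepsilon\le\sqrt{K/n}$. Every stratified rule admits an i.i.d.-valid calibrator with $L_\varepsilon\le c'K\sqrt{K/n}$. The uniform rule with $m=\lceil\rho n\rceil$ and the weighted calibrator have $L_\varepsilon\le c'K/\sqrt n$.*

By (b) and (c), the rounded-up split is worth order $n/K$ calibration points, the size of a single class. Part (a), with $v=K/\tau^2$, gives the same order for every stratified rule when $K^2\log n\le n$.

## 6 Discussion

The coin flips in selective splitting keep the calibration labels unpredictable from the training labels. Our bounds show that such unpredictability is necessary for efficient calibration. It need not come from external randomness: the capped rule has deterministic counts and asymptotically the largest possible $V$.

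The sharp constant and the factor of two concern a specific benchmark, where the model is fixed and only calibration matters. They do not measure how a split affects the quality of the fitted model. The lower bounds use validity for all learners, and restricting to stable learners could weaken them. We have not determined the sharp constant when $K\asymp n$, or whether the logarithm in Theorem 4(a) is necessary.

## A1 Mathematical Proofs

Unless stated otherwise, labels are i.i.d. uniform, and $B$ is a uniform $b$-subset of $[K]$, independent of the labels and the split. Let $\Pi$ be the orthogonal projection onto vectors with zero sum, which we call *centered*. Put $\kappa=1-1/K$ and $\lambda=n/K$. For $x\in\mathbb R^K$, write
$$x(B)=\sum_{y\in B}x_y,\qquad d(x)=\min_{c\in\mathbb R}\mathbb E_B|x(B)-c|.$$
We use two classical results.

- **Khinchin's inequality [14].** For independent uniform signs $\epsilon_i$, we have $\mathbb E|\sum_i\epsilon_ix_i|\ge\|x\|/\sqrt2$.
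- **The finite-population central limit theorem [15].** Consider populations whose centered entries tend uniformly to zero and have sum of squares tending to $\varsigma^2>0$. If the sampling fraction tends to $\alpha\in(0,1)$, the centered sum of a simple random sample converges in law to $\mathrm N(0,\alpha(1-\alpha)\varsigma^2)$.

### A1.1 Main Auxiliary Lemmas

**Lemma A1.** *Let $(P_\theta,f_\theta)$ be finitely many i.i.d. models with uniform labels and fixed scores. Put*
$$a=\max_\theta\ \mathbb P_\theta[J\in\mathcal Y_n\setminus C\mid G,T].$$
*A valid procedure has $\mathbb Ea\le\alpha$. A procedure that guarantees (3) has $\mathbb Ea\le\alpha s$.*

*Proof.* The law of the labels and the split does not depend on $\theta$. Let $\theta^*(G,T)$ be a maximizer. Choose measurable maps $h_\theta$ such that $h_\theta(y,U)$ has law $P_\theta(X\in\cdot\mid Y=y)$ when $U$ is uniform on $[0,1]$.

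Fix a value $g$ of $G$. Let the labels be a uniformly random ordering of the multiset with counts $g$. Let the features be $(Y_i,U_i)$, with independent uniform $U_i$. This distribution is exchangeable. Consider the learner that computes $T$ and returns $f_{\theta^*}\circ h_{\theta^*}$, where $\theta^*=\theta^*(g,T)$.

Given $T=t$, the calibrator's input has the same law as in model $\theta^*(g,t)$ given $(G,T)=(g,t)$. The left side of (1) therefore equals $\mathbb E[a\mid G=g]$. Apply (1), or (3), and average over $g$. ∎

**Lemma A2.** *Let $a$ be defined from the family $(P_B,f_B)$, and let $w$ be as in (7). Then*
$$L\ \ge\ K\,\mathbb E(w(B)-a)_+\ \ge\ \frac K2\big(\mathbb E\,d(w)+\beta s-\mathbb Ea\big). \tag{A1}$$

*Proof.* By (4), for each fixed $B$,
$$\mathbb E_{P_B}|C\cap B|=K\,\mathbb P_{P_B}[J\in C\cap B]. \tag{A2}$$
Given $(G,T)$, the event $J\in B\cap\mathcal Y_n$ has probability $w(B)$, while $J\in\mathcal Y_n\setminus C$ has probability at most $a$. This proves the first inequality. For the second, use $x_+=(|x|+x)/2$ and $\mathbb Ew(B)=\beta s$, noting that $a$ does not depend on $B$. ∎

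**Lemma A3.** *(i) For all $x$, we have $d(x)\ge\frac b{2(K-1)}\|\Pi x\|$.*

*(ii) Let $b/K=\alpha$ be fixed, $K\to\infty$ and $\epsilon_K\to0$. Then*
$$(1+o(1))\,d(x)\ge2c_\alpha\langle x,z\rangle,$$
*uniformly over all $x$ and all centered $z$ with $\|z\|\le1$ and $\|z\|_\infty\le\epsilon_K$.*

*Proof.* (i) Generate $B$ by drawing $b$ disjoint pairs $(y_i,y_i')$ uniformly and choosing one element of each by a fair coin. Let $\Pi'$ be the projection onto the span of the vectors $e_{y_i}-e_{y_i'}$. Given the pairs, $x(B)$ is a constant plus the symmetric variable $\sum_i\epsilon_i(x_{y_i}-x_{y_i'})/2$. Khinchin's and Jensen's inequalities give
$$d(x)\ge\tfrac12\mathbb E\|\Pi'x\|\ge\tfrac12\|(\mathbb E\Pi')x\|.$$
The matrix $\mathbb E\Pi'$ commutes with permutations, annihilates constants and has trace $b$. Hence it equals $b\Pi/(K-1)$.

(ii) We may take $x$ centered with $\|x\|=1$, and $\epsilon=\epsilon_K\ge K^{-1/2}$. By (i), $d(x)\ge\alpha/2$. It therefore suffices to prove $d(x)\ge2c_\alpha\langle x,z\rangle-o(1)$ along every sequence of such $x$ and $z$.

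Let $I=\{y:x_y^2>\epsilon\}$. Then $|I|\le\sqrt K$ and $\sum_{y\in I}|x_y|\le\epsilon^{-1/2}$, so
$$\langle x,z\rangle\le\|x_{I^c}\|+\sqrt\epsilon.$$
Pass to a subsequence on which $\|x_{I^c}\|\to\varsigma$. If $\varsigma=0$, we are done.

Otherwise, centering $x_{I^c}$ changes its squared norm by at most $\sqrt K/(K-\sqrt K)=o(1)$. Given $B\cap I$, the set $B\setminus I$ is a simple random sample from $I^c$, with sampling fraction tending uniformly to $\alpha$. The central limit theorem thus applies along any sequence of values of $B\cap I$. The variances are bounded, so convergence also holds in Wasserstein-1 distance. The functional $\min_c\mathbb E|\cdot-c|$ is Lipschitz in that distance. Conditioning on $B\cap I$ now gives
$$\liminf d(x)\ge\varsigma\sqrt{2\alpha(1-\alpha)/\pi}=2c_\alpha\varsigma.\qquad∎$$

### A1.2 Weighted Calibration

*Proof of Proposition 1.* Condition on the pooled data, viewed as $n+1$ distinct items in uniformly random order. Fix a set $A$ of items with label counts $T$, and an item $j\notin A$ with label $z$. The probability that $j$ is the test point and $A$ is the training set equals
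$$\frac{Q(T\mid G-e_z)}{n+1}\prod_y\binom{G_y-\mathbf 1\{y=z\}}{T_y}^{-1}.$$
As a function of $j$, this is proportional to $G_zQ(T\mid G-e_z)/(G_z-T_z)$. These are the weights that the calibrator uses at the true label.

Given $A$ and $j$, the training items are in uniform order, so the fitted score carries no further information about $j$. The randomized p-value of the true label is therefore uniform given the pooled data and $A$. This proves (1).

If singletons are never held out, then $J\notin\mathcal Y_n$ exactly when some class has $G_y=1$ and $T_y=0$. This event is determined by the conditioning, which proves (3). ∎

From now on, $\omega$ denotes (2) at $g=G$, so that $\omega_y=\mathbb P[J=y\mid G,T]$. Thus $w\le\omega$ and $\mathbb E\sum_y(\omega_y-w_y)=1-s$. On the benchmark, a hard true label has p-value $U\omega(B)$. By (A2),
$$L^{\mathrm w}=K\,\mathbb E\Big[w(B)\Big(1-\frac\alpha{\omega(B)}\Big)_+\Big],\qquad 0\le K\,\mathbb E(\omega(B)-\alpha)_+-L^{\mathrm w}\le K(1-s). \tag{A3}$$
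For the uniform rule, $\omega=(G-T)/(m+1)$, so $(m+1)\omega(B)\sim\mathrm{Bin}(m+1,\beta)$.

*Proof of Proposition 2.* Any integrable $W$ satisfies $\mathbb E(W-\mathbb EW)_+=\frac12\mathbb E|W-\mathbb EW|\le\mathbb E|W-c|$ for all $c$. Since $\mathbb E_B\omega(B)=\alpha$, we obtain $\mathbb E_B(\omega(B)-\alpha)_+\le d(\omega)$.

(a) By (A3), $L^{\mathrm w}\le K\,\mathbb Ed(\omega)\le K\,\mathbb Ed(w)+\alpha K(1-s)$. By Lemmas A1 and A2, $K\,\mathbb Ed(w)\le2L+\alpha K(1-s)$.

(b) The event $J\in\mathcal Y_n$ is now determined by $(G,T)$, so $w=\omega\mathbf 1\{J\in\mathcal Y_n\}$. Hence (A3) gives $L^{\mathrm w}\le K\,\mathbb Ed(w)$. Since $\mathbb Ea\le\alpha s=\beta s$, (A1) gives $K\,\mathbb Ed(w)\le2L$. ∎

### A1.3 The Effective Size of a Calibration Set

Put $\xi=N-\mathbb E[N\mid T]$ and $\eta=\xi+e_J$. The vector $\xi$ is centered, $\mathbb E\|\xi\|^2=V$, and $J$ is independent of $(N,T)$. On the other hand, $\eta=G-\mathbb E[N\mid T]$ is a function of $(G,T)$. Hence, for every bounded map $F:\mathbb R^K\to\mathbb R^K$,
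$$\mathbb E\langle w,F(\eta)\rangle=\mathbb E\big[\mathbf 1\{J\in\mathcal Y_n\}\,F(\xi+e_J)_J\big]. \tag{A4}$$

*Proof of Theorem 1.* Let $r=1+\sqrt{2V/s}$. Let $F$ be the Euclidean projection onto the convex set of centered vectors of norm at most $r$. Projections onto convex sets are monotone, so
$$F(\xi+e_J)_J-F(\xi)_J\ge0.$$
When $\|\xi\|\le r-1$, this difference equals $(\Pi e_J)_J=\kappa$. By Markov's inequality, $\mathbb P[\|\xi\|>r-1]\le s/2$.

Next, $F(\xi)$ is a nonnegative multiple of $\xi$. Since $\xi$ is centered and $\xi_y\le0$ whenever $N_y=0$, we have $\sum_{y\in\mathcal Y_n}F(\xi)_y\ge0$. As $J$ is uniform and independent of $(N,T)$, it follows that $\mathbb E[\mathbf 1\{J\in\mathcal Y_n\}F(\xi)_J]\ge0$. Therefore (A4) yields
$$r\,\mathbb E\|\Pi w\|\ge\mathbb E\langle w,F(\eta)\rangle\ge\kappa s/2.$$
Since $\mathbb Ea\le\alpha\le\beta s$, (A1) and Lemma A3(i) give
$$L\ge\frac K2\cdot\frac b{2(K-1)}\cdot\frac{\kappa s}{2r}=\frac{bs}{8r}.\qquad∎$$

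*Proof of Theorem 2(a).* Since $V\le n$, we may assume $v\le n$. Under (6), $1-s\le e^{-\lambda}=o(v^{-1/2})$. Fix $\delta>0$ and put $h=1+\sqrt v\,K^{-1/4}$. Let $\chi$ clip each coordinate to $[-h,h]$, and define
$$F(x)=\frac{\Pi\chi(x)}{\sqrt{\|\Pi\chi(x)\|^2+\delta v}}.$$
This vector is centered and has norm at most one. Its coordinates are bounded by $2h/\sqrt{\delta v}=o(1)$.

Write $u=\Pi\chi(\xi)$, $A=\|u\|^2+\delta v$ and $\iota_y=\chi(\xi_y+1)-\chi(\xi_y)\in[0,1]$. Then
$$F(\xi+e_y)_y=\frac{u_y+\kappa\iota_y}{\sqrt{A+2\iota_yu_y+\kappa\iota_y^2}}.$$
For large $n$, $|2\iota_yu_y+\kappa\iota_y^2|\le2|u_y|+1\le2\sqrt A+1\le A/2$. Using $|(1+t)^{-1/2}-1|\le|t|$ for $|t|\le1/2$, we get
$$F(\xi+e_y)_y\ge\frac{u_y+\kappa\iota_y}{\sqrt A}-\frac{4(u_y^2+1)}{A^{3/2}}.$$
Average over $y$, using $\sum_yu_y=0$, $\|u\|^2\le A$ and $A\ge\delta v$. With $\bar\iota$ the mean of the $\iota_y$,
$$\frac1K\sum_yF(\xi+e_y)_y\ge\frac1{\sqrt A}-\frac{(1-\bar\iota)+5/K+4/(\delta v)}{\sqrt{\delta v}}.$$
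Now $\mathbb E(1-\bar\iota)\le\mathbb P[|\xi_J|>h-1]\le K^{-1/2}$, because $\mathbb E\xi_J^2\le v/K$. Also $\|u\|\le\|\xi\|$, so Jensen's inequality gives $\mathbb EA^{-1/2}\ge((1+\delta)v)^{-1/2}$. Dropping the indicator in (A4) changes it by at most $1-s$. Hence
$$\mathbb E\langle w,F(\eta)\rangle\ge\frac{1-o(1)}{\sqrt{(1+\delta)v}}.$$
Lemma A3(ii) and (A1), with $\beta s-\mathbb Ea\ge-(1-s)$, give $L\ge(1-o(1))c_\alpha K/\sqrt{(1+\delta)v}$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 2(b).* By the central limit theorem and uniform integrability,
$$\mathbb E\big(\mathrm{Bin}(k,\alpha)/k-\alpha\big)_+\sim c_\alpha/\sqrt k\qquad(k\to\infty).$$
Together with (A3), this settles the uniform rule.

Under (6), a Chernoff bound shows that $\min_yN_y\ge\max\{3,\tau\lambda+1\}$ outside an event of probability $O(n^{-3})$.

Off that event, the selective rule coincides with holding out each point independently with probability $\rho$, and (2) gives $\omega\propto G-T$. The independent rule is a uniform rule with $m\sim\mathrm{Bin}(n,\rho)$. Thus $L^{\mathrm w}\sim c_\alpha K/\sqrt{\rho n}$. Estimating $N_y$ by $T_y+(n-|D|)/K$ gives $V\le\rho n+o(1)$.

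Off the same event, the capped rule has $Q(T\mid G-e_z)=1$ for every $z$, so $\omega=G/(n+1)$. Thus $L^{\mathrm w}\sim c_\alpha K/\sqrt n$, while $V\le n$.

In both cases, part (a) forces the upper bound on $V$ to be asymptotically exact. ∎

### A1.4 Stratification Forces Class-Conditional Coverage

*Proof of Theorem 3.* (a) Given $(G,T)$, the set $B$ contains a chosen maximizer of $w$ with probability $\beta$. The first inequality in (A1) gives $L\ge K\beta(\gamma-\alpha)$.

For the second claim, apply Lemma A1 to all relabelings $\nu$ of the given distribution and score. For each of them,
$$\mathbb P_\nu[J=\nu(y),\ J\in C\mid G,T]\ge(w_{\nu(y)}-a)_+.$$
The average of the right side over $\nu$ is at least $(\max_zw_z-a)/K$. By symmetry, the left side has expectation $\mathbb P[J\in C\mid J=y]/K$ for every $\nu$.

(b) Every class $y\ne J$ satisfies $T_y=t(G_y)$. If $t(N_J+1)\ne t(N_J)$, then $J$ is the unique class violating this equation. Finally, $N_J$ has the same law as $N_1$.

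(c) The binomial law of $N_1$ is unimodal and its variance diverges. Hence $N_1$ and $N_1+1$ are at total variation distance $o(1)$.

For $t(k)=\lceil\tau k\rceil$, the increments of $t$ lie in $\{0,1\}$ and $t(k)-\tau k$ is bounded. Therefore
$$\mathbb P[t(N_1+1)\ne t(N_1)]=\mathbb E[t(N_1+1)-t(N_1)]\to\tau. \tag{A5}$$
Since $s\to1$, part (b) gives the first claim.

For any stratified rule, every $y\ne J$ satisfies $T_y\ge\lfloor\tau G_y\rfloor$. So $J$ is identified whenever the integer $\lfloor\tau G_J\rfloor-T_J$ is positive. This integer is at most one, so the probability of that event is at least
$$\mathbb E\big[\lfloor\tau G_J\rfloor-T_J\big]=\tau(\lambda+1)-\mathbb E\,\mathrm{frac}\big(\tau(N_1+1)\big)-\mathbb E|D|/K.$$
The average of $\mathrm{frac}(\tau k)$ over any $M$ consecutive integers is at most $1/2+o(1)$ as $M\to\infty$, uniformly in the starting point. This follows from periodicity for rational $\tau$ and from equidistribution otherwise. The approximate shift invariance of $N_1$ then gives $\mathbb E\,\mathrm{frac}(\tau(N_1+1))\le1/2+o(1)$, which proves the second claim. ∎

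### A1.5 Validity for Independent Data Only

*Proof of Theorem 4(a) and (b).* We construct a learner whose hard classes have too much probability, in a way that the calibrator can barely detect.

*Step 1: the learner.* Draw $\sigma$ uniformly and draw labels i.i.d. from $p$. Given $(Y_{1:n},D)$, the $\sigma_i$ are independent, with means
$$\mu_i=\tanh\big((N_{2i-1}-N_{2i})\operatorname{artanh}\varepsilon\big).$$
Since $\operatorname{artanh}\varepsilon\le2\varepsilon$ and $\varepsilon\le c_0/\sqrt\lambda$,
$$\mathbb E|\mu_i|\le2\varepsilon\big(\sqrt{2\lambda}+2\varepsilon\lambda\big)\le7c_0.$$

Define functions $I_i\in\{0,1\}$ and $\hat\mu_i\in[-1,1]$ of $T$ as follows.

- In case (a), let $I_i=1$, and obtain $\hat\mu_i$ by substituting $\hat N(T)$ for $N$ in $\mu_i$.
- In case (b), let $I_i=1$ if both $T_{2i-1}$ and $T_{2i}$ have a unique preimage under $t(k)=\lceil\tau k\rceil$. Set $\hat\mu_i=I_i\mu_i$.

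In case (b), a count $k$ is the unique preimage of $t(k)$ unless $t(k+1)=t(k)$ or $t(k-1)=t(k)$. By the argument for (A5), a binomial count with diverging variance is a unique preimage with probability at least $2\tau-1-o(1)$. Given $\sigma$, apply this to $N_{2i-1}$, and then to $N_{2i}$ conditionally on $N_{2i-1}$. This gives $\mathbb EI_i\ge(2\tau-1)^2-o(1)$.

Let the features be $(Y_j,U_j)$, as in Lemma A1. The learner, which may depend on $\sigma$, draws independent signs $\zeta_i$ with means $I_i(\sigma_i-\hat\mu_i)/2$. It forms $B$ from $\zeta$ and returns $f_B\circ h_B$, where $h_B$ generates the benchmark features. Write $\mathbb P_1$ and $\mathbb E_1$ for this experiment. For $c_0$ small enough, there is a constant $c_1>0$ with
$$\mathbb E_1[\sigma_i\zeta_i]=\tfrac12\mathbb E[I_i(1-\mu_i\hat\mu_i)]\ge\tfrac12(\mathbb EI_i-7c_0)\ge c_1.$$
Since $p(B)=\alpha+(\varepsilon/K)\sum_i\sigma_i\zeta_i$, we obtain $\mathbb P_1[J\in B]\ge\alpha+c_1\alpha\varepsilon$.

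*Step 2: the consequence of validity.* Let $\ell(Y_{1:n},D,\zeta)\in[0,1]$ be the conditional mean of $|C\cap B|/K$ in the following experiment. The score is $f_B$, the first $n$ features follow the benchmark given their labels, and the test feature is uniform on $[K]\setminus B$.

Under $\mathbb P_1$, given any hard test label, the calibrator's input has exactly this law. As $p_y\le2/K$, we get $\mathbb P_1[J\in B\cap C]\le2\mathbb E_1\ell$. The data are i.i.d. for each $\sigma$, so (1) gives
$$\alpha+c_1\alpha\varepsilon\le2\mathbb E_1\ell+\mathbb P_1[J\notin\mathcal Y_n]+\alpha.$$
Here $\mathbb P_1[J\notin\mathcal Y_n]\le e^{-\lambda/2}=o(\varepsilon)$, because $\varepsilon\ge c_0/\sqrt{n\log n}$. Thus, for large $n$,
$$\mathbb E_1\ell\ge c_1\alpha\varepsilon/3. \tag{A6}$$

*Step 3: transfer to the benchmark.* Let $\mathbb E_0$ refer to the experiment defining $L_\varepsilon$, where $\zeta$ is uniform and independent of $(\sigma,Y_{1:n},D)$. Since $p_y\ge1/(2K)$, the law of the test feature dominates half the uniform law on $[K]\setminus B$. Hence
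$$L_\varepsilon\ge(K/2)\,\mathbb E_0\ell.$$

The pair $(Y_{1:n},D)$ has the same law in both experiments. Given this pair, under $\mathbb P_1$ the $\zeta_i$ are independent with means $\Delta_i=I_i(\mu_i-\hat\mu_i)/2$. Therefore
$$\mathbb E_1\ell=\mathbb E_0[\Lambda\ell],\qquad\Lambda=\prod_i(1+\zeta_i\Delta_i).$$
In case (b), $\Lambda=1$, and (A6) completes the proof.

In case (a), $\tanh$ is 1-Lipschitz, so $\sum_i\Delta_i^2\le2\varepsilon^2v\le2/\log n$. With $k=1+\log n$,
$$\mathbb E_0\Lambda^k\le\mathbb E_0\exp\Big(k\sum_i\zeta_i\Delta_i\Big)\le\exp(k^2/\log n)\le e^{2k}.$$
Hölder's inequality and $0\le\ell\le1$ give
$$\mathbb E_0\ell\ge(e^{-2}\mathbb E_1\ell)^{1+1/\log n}\ge e^{-3}\,\mathbb E_1\ell.$$
The last step holds because (A6) implies $e^{-2}\mathbb E_1\ell\ge1/n$ for large $n$. Applying (A6) once more completes the proof. ∎

*Proof of Theorem 4(c).* Consider any i.i.d. distribution with label probabilities $p$, any learner and a stratified rule. Use the ordinary calibrator at a level $\alpha'\in[\alpha/2,\alpha]$, and call its threshold $\hat t$. Let $q=(N-T)/m$ be the vector of calibration proportions. Then $m\ge\rho n-K$ and
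$$\|q-N/n\|_1\le2K/m,\qquad\mathbb E\|N/n-p\|_1\le\sqrt{K/n}. \tag{A7}$$

Condition on $Y_{1:n}$, $D$, the training data and $f$. Let $H_y$ be the atomless distribution function of a tie-broken score from class $y$. The calibration scores are independent, with average distribution function $H=\sum_yq_yH_y$. Hoeffding's inequality, applied at the quantiles of $H$, gives
$$\mathbb P\Big[\big|H(\hat t)-\lceil(1-\alpha')(m+1)\rceil/m\big|>x\Big]\le2e^{-2mx^2}.$$
Integrating and writing $\theta_y=1-H_y(\hat t)$, we obtain
$$\mathbb E\Big|\sum_yq_y\theta_y-\alpha'\Big|=O(n^{-1/2}). \tag{A8}$$
By (A7) and (A8), the conditional miscoverage $R=\sum_yp_y\theta_y$ satisfies $\mathbb E|R-\alpha'|\le c_2\sqrt{K/n}$, with $c_2$ depending only on $\tau$. For large $n$, the choice $\alpha'=\alpha-c_2\sqrt{K/n}$ is therefore i.i.d.-valid.

On the perturbed benchmark, each hard label has conditional probability at least $1/(3K)$ given the test feature. Thus $\mathbb E|C\cap B|\le3K\,\mathbb P[J\in C\cap B]$. Hard points have the largest true-label scores, so
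$$\mathbb P[J\in C\cap B]=\mathbb E(p(B)-R)_+\le\varepsilon+2c_2\sqrt{K/n}.$$

For the uniform rule with the weighted calibrator, the argument for (A3) gives
$$\mathbb P[J\in C\cap B]\le\mathbb E\Big(\frac{\mathrm{Bin}(m+1,p(B))}{m+1}-\alpha\Big)_+\le m^{-1/2}+|p(B)-\alpha|.$$
The average of $|p(B)-\alpha|$ over $(\sigma,\zeta)$ is at most $\varepsilon/\sqrt K\le n^{-1/2}$. ∎

*Proof of Proposition 3.* Use the preceding notation with $\alpha'=\alpha$, and put $Z_y=(N_y-\lambda)/\sqrt\lambda$. By (A7) and (A8),
$$R=\frac1K\sum_y\theta_y=\alpha-\frac1{\sqrt\lambda}\cdot\frac1K\sum_y\theta_yZ_y+\mathcal E,$$
where $\mathbb E|\mathcal E|=O(n^{-1/2}+1/\lambda)=o(\lambda^{-1/2})$. In particular, $R\to\alpha$ in probability.

Each $Z_y$ is asymptotically standard normal. Multinomial counts are negatively associated, so the empirical distribution function of the $Z_y$ has variance at most $1/K$ at each point. It therefore converges in probability to the standard normal distribution function.

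As a function of $Z_y$, the number $\theta_y$ equals one below some interval and zero above it. That interval corresponds to a single value of $T_y$, so its length is $O(\lambda^{-1/2})$. Since $R\to\alpha$, its location tends to $z_\alpha$ in probability. The bound $\mathbb EZ_y^2\le1$ supplies uniform integrability, and hence
$$\mathbb E\Big[\frac1K\sum_y\theta_yZ_y\Big]\to\int_{-\infty}^{z_\alpha}z\,\varphi(z)\,dz=-\varphi(z_\alpha).$$
Taking expectations in the expansion of $R$ proves the claim. ∎
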